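# The Query Complexity of Low-Rank Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Ozdaglar, and Parrilo defined the rank of a continuous game and used it to compute approximate equilibria of Lipschitz games on intervals. We ask what low rank can achieve on arbitrary compact strategy spaces, counting best response computations and evaluations of the payoff factors. For two-player games with bounded factors and fixed ranks $a\le b$, let $\gamma=\min\{a-1,\frac12\max\{a,b-1\}\}$. If best responses to arbitrary real moment vectors are available, then $O(\epsilon^{-\gamma}\log^2(1/\epsilon))$ queries suffice to find an $\epsilon$-well-supported equilibrium. Unless $(a,b)$ is $(2,2)$ or $(2,3)$, no randomized algorithm achieves a smaller exponent, and if also $a<b$ the same is true for ordinary $\epsilon$-equilibria. The lower bounds use no complexity assumption. For equal ranks of at least three, they show that the double oracle algorithm has the optimal exponent for well-supported equilibria.

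## 1 Introduction

In a separable game, each player affects the others through finitely many moments of his mixed strategy. Stein, Ozdaglar, and Parrilo [20] call the number of moments needed the rank of that player. Extending a theorem of Lipton et al. [15], they bound the supports of equilibria in terms of the ranks, whatever the strategy spaces. Their algorithm is more restricted. It samples two intervals on a grid and solves the sampled game, and on a box the size of the grid grows exponentially with the dimension. Their alternative optimization formulation needs descriptions of the moment spaces and of best responses to moments.

This paper determines how far the algorithmic part of that theory can go when rank is the only structure assumed. We consider two players with ranks $a\le b$, give the algorithm oracles for best responses and for the factors of the payoffs, and count oracle calls. Apart from the pairs $(2,2)$ and $(2,3)$, the number needed for an $\epsilon$-well-supported equilibrium is $\epsilon^{-\gamma+o(1)}$, where

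$$\gamma(a,b)=\min\Big\{a-1,\ \tfrac12\max\{a,b-1\}\Big\}.$$

For $a\ge3$ the exponent is thus $a/2$ when $b\le a+1$. It then grows by $1/2$ with each unit of $b$, and stays at $a-1$ once $b\ge 2a-1$.

Our main contribution is the lower bound. Known fixed point constructions give the exponent $(a-1)/2$. They hide a path in a grid, and an algorithm can tell on which side of a hyperplane the path ends by inspecting the hyperplane. We give two constructions that make every such inspection expensive. In the first, the extra moments of one player magnify small displacements, so that many paths fit through one grid cell. In the second, the two players take turns storing a path, which lets it jump over long distances. The first applies to the $\epsilon$-equilibria of [20]. The second, for equal ranks, applies only to well-supported equilibria, which are what the algorithm of [20] actually returns.

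The hard games are played on boxes. They satisfy the Lipschitz inequality used in [20], which concerns a player's own strategy, but they are not uniformly Lipschitz in the opponent's strategy.

Our second contribution is the matching upper bound. The double oracle algorithm stops within $O(\epsilon^{-b/2})$ rounds. For unequal ranks, a bisection algorithm does better by also requesting best responses to moments of signed measures.

Several lines of work are related. The double oracle algorithm is due to McMahan et al. [17], and its convergence in continuous games is proved in [1, 14]. Hazan and Koren [11] study best response oracles in finite zero-sum games, and Assos et al. [2] use them for zero-sum and coarse correlated equilibria of infinite games. Lower bounds on running time, such as that of Golowich [9], rest on complexity hypotheses.

The closest results concern Brouwer fixed points. Hirsch et al. [12] introduced hidden paths. Chen and Deng [6] and Chen and Teng [7] showed that the query complexity on a grid $[n]^a$ is of order $n^{a-1}$, for deterministic and randomized algorithms respectively. Combined with imitation games [16, 3], this yields the exponent $(a-1)/2$. On the other side, polyhedral approximation of convex bodies [8, 4] suggests the exponent $b/2$. We know of no earlier result closing this gap. We borrow from all of these works. We also use Minty's parametrization of monotone graphs [18], and the idea of routing a hidden path through a network, as in Göös and Rubinstein [10]. Roughgarden and Weinstein [19] study fixed points of a composition of two maps in the communication model.

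Section 2 sets up the model and states the main theorem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists the cases left open.

## 2 Basic Definitions and the Query Model

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. Functions of pure strategies are extended to mixed strategies by expectation. Implied constants may depend on the ranks and on the parameter $\delta$ below, but not on $\epsilon$ or $n$.

**Definition 2.1.** A **game of type $(a,b)$** has nonempty compact metric strategy spaces $C_1,C_2$ and payoffs

$$u_1(s)=h_1^0(s_1)+h_1(s_1)\cdot g_2(s_2),\qquad u_2(s)=h_2^0(s_2)+h_2(s_2)\cdot g_1(s_1).$$

All factors are continuous. The maps $g_1,h_2$ take values in $[-1,1]^a$, the maps $g_2,h_1$ in $[-1,1]^b$, and the $h_i^0$ in $[-1,1]$.

Such a game has rank at most $(a,b)$ by [20, Theorem 3.4]. Conversely, a game of rank at most $(a,b)$ with payoffs in $[0,1]$ has this form. To see this, fix $s_1^0$, expand the functions $u_2(s_1,\cdot)-u_2(s_1^0,\cdot)$ in an Auerbach basis of their span, and treat $u_1$ likewise.

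**Definition 2.2.** For a moment vector $z$ put $\ell_{s_i}(z)=h_i^0(s_i)+h_i(s_i)\cdot z$. The **regret** of $s_i$ at $z$ is $r(s_i,z)=\max_{t_i\in C_i}\ell_{t_i}(z)-\ell_{s_i}(z)$. A profile $\sigma$ is an **$\epsilon$-equilibrium** if $r(\sigma_i,g_{-i}(\sigma_{-i}))\le\epsilon$ for both $i$. It is **$\epsilon$-well-supported** if this bound holds for each pure strategy in the support of $\sigma_i$.

**Definition 2.3.** An **evaluation query** names $i$ and $s_i$ and returns $h_i^0(s_i)$, $h_i(s_i)$ and $g_i(s_i)$. A **best response query** names $i$ and any real vector $z$ of the right length, and returns a strategy with regret zero at $z$.

An algorithm knows the strategy spaces and outputs finitely supported strategies. We count its queries in the worst case; all other computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every game.

**Theorem 2.4.** *Fix $1\le a\le b$ and let $\gamma=\gamma(a,b)$. For games of type $(a,b)$ the following hold as $\epsilon\to0$, for every fixed $\delta>0$.*

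*(a) A deterministic algorithm finds an $\epsilon$-well-supported equilibrium with $O(\epsilon^{-\gamma}\log^2(1/\epsilon))$ queries.*

*(b) If $a\ge2$ and $(a,b)\ne(2,2),(2,3)$, every randomized algorithm for this task needs $\Omega(\epsilon^{-\gamma+\delta})$ queries. If moreover $a<b$, the same bound holds for finding an $\epsilon$-equilibrium.*

*(c) For every $a\ge2$, finding an $\epsilon$-equilibrium needs $\Omega(\epsilon^{-(a-1)/2+\delta})$ queries.*

Part (c) is the baseline mentioned in the introduction, and is included for the cases that (b) misses. Besides the basic properties of the Brouwer degree, we use two standard results.

**Proposition 2.5.**

*(a) (Center of gravity method [5, Theorem 2.1].) There is a deterministic rule which, given $t$ value and subgradient evaluations of a convex function on a box in $\mathbb R^d$, evaluates a point whose value is within $D(1-1/e)^{t/d}$ of the minimum. Here $D$ is the oscillation of the function on the box.*

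*(b) (Hopf [13, Chapter 5].) Let $\Omega\subset\mathbb R^a$, $a\ge2$, be a compact connected polyhedral $a$-manifold with boundary. A continuous map $\partial\Omega\to\mathbb R^a\setminus\{0\}$ of degree zero has a nowhere zero continuous extension to $\Omega$.*

In (b), Lipschitz boundary data have a nowhere zero Lipschitz extension. Use any Lipschitz extension very near the boundary, a smooth approximation of the continuous extension elsewhere, and a cutoff between them.

## 3 Upper Bounds

In this section we prove Theorem 2.4(a). Regret is nonnegative, linear in the strategy, and convex and Lipschitz in $z$. Expanding its definition gives, for strategies $\tau,\tau'$ of one player,

$$r(\tau,z')+r(\tau',z)=r(\tau,z)+r(\tau',z')+\big(h(\tau)-h(\tau')\big)\cdot(z-z').\tag{1}$$

With $w=z+h(\tau)$ and $w'=z'+h(\tau')$, the last term is at most $|w-w'|^2/4$.

### 3.1 The double oracle algorithm

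**Theorem 3.1.** *The following algorithm finds an $\epsilon$-well-supported equilibrium with $O(\epsilon^{-\max\{a,b\}/2})$ queries.*

**Algorithm 3.2** ([17]). Start with one strategy for each player. Find an exact equilibrium of the game restricted to the strategies collected so far, and request a best response to it for each player. Stop if neither gains more than $\epsilon$. Otherwise add the responses and repeat.

*Proof.* At termination all strategies in a support earn the equilibrium payoff, so each has regret at most $\epsilon$.

Consider rounds $k<l$ in which player 1 gains more than $\epsilon$. Let $z_k,z_l$ be the opponent's moments and $s_k,s_l$ the responses. Since $s_k$ is available in round $l$, we have $r(s_k,z_l)>\epsilon$. By (1), the points $z_k+h_1(s_k)$ and $z_l+h_1(s_l)$ of $[-2,2]^b$ are more than $2\sqrt\epsilon$ apart. There are therefore $O(\epsilon^{-b/2})$ such rounds. The same argument gives $O(\epsilon^{-a/2})$ for player 2. ∎

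### 3.2 A bisection algorithm

Put $n=\lceil\epsilon^{-1/2}\rceil$. It suffices to reach regret $O(\epsilon)$. We first replace a best response correspondence by a piecewise linear object that can be evaluated locally.

**Lemma 3.3.** *Consider one player facing moments $z\in\mathbb R^d$, with $|h|_\infty\le B$ for a constant $B$. Give $W=[-B-2,B+2]^d$ the standard triangulation with $n$ steps per side. There are a point $z(w)$ and a mixed strategy $\tau(w)$, both affine in $w$ on each simplex, such that:*

- *their values at any one vertex can be found with $O(\log n)$ queries;*
- *$|z(w)-w|_\infty\le B$;*
- *every strategy in the support of $\tau(w)$ has regret $O(\epsilon)$ at $z(w)$.*

*Proof.* For a vertex $w$, run the center of gravity method for $O(\log n)$ steps on
$$\Phi(z)=\max_s\ell_s(z)+|z-w|^2/2$$
over $w+[-B-1,B+1]^d$. Let $S$ be the set of responses received, and let $\Phi_S$ be $\Phi$ with the maximum restricted to $S$. The run is also a valid run on $\Phi_S$. So we may assume that some queried point $z'$ minimizes $\Phi_S$ on the box to within $\epsilon^2$.

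The global minimizer $z_w$ of $\Phi_S$ satisfies $w=z_w+h(\tau_w)$ for a mixture $\tau_w$ of strategies that are best in $S$ at $z_w$. In particular it lies in the box, and strong convexity gives $|z'-z_w|\le\sqrt2\,\epsilon$. As $S$ contains a best response to $z'$, we get $r(\tau_w,z_w)=O(\epsilon)$.

By (1), $r(\tau_w,z_{w'})=O(\epsilon)$ for each of the $O(1)$ vertices $w'$ that share a simplex with $w$, including $w$ itself. Choose $s_w$ in the support of $\tau_w$ to maximize $\sum_{w'}\ell_s(z_{w'})$. By averaging, $r(s_w,z_{w'})=O(\epsilon)$ for all these $w'$. Now interpolate the points $z_w$ and the pure strategies $s_w$ linearly. The last assertion follows from convexity of regret in $z$. ∎

**Lemma 3.4.** *Let $K$ be a set of moment vectors with entries in $[-1,1]$, contained in $N$ affine subspaces of dimension $d$. With $O(Nn^d\log n)$ queries we can find a continuous map $\sigma_K$ from moment vectors to mixtures of a finite set of strategies, with the following property. If $y$ is within $2\epsilon$ of $K$, every strategy in the support of $\sigma_K(y)$ has regret $O(\epsilon)$ at $y$.*

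*Proof.* The part of $K$ in one subspace lies in $\{y_0+Az:z\in[-1,1]^d\}$ with $y_0$ and $A$ bounded. Apply Lemma 3.3 in the variable $z$ and evaluate every vertex. For $z\in[-1,1]^d$, the map $w\mapsto z+w-z(w)$ sends $W$ into itself, so $z=z(w)$ for some $w$.

The set $S$ of all strategies found therefore contains, for each $y$ within $2\epsilon$ of $K$, a strategy of regret $O(\epsilon)$. Let $\sigma_K(y)$ give $s\in S$ weight proportional to $\max\{0,\ \epsilon+\ell_s(y)-\max_{t\in S}\ell_t(y)\}$. ∎

**Theorem 3.5.** *For any $a,b\ge1$, in either order, the following algorithm finds an $O(\epsilon)$-well-supported equilibrium with $O\big((n^{a-1}+\min\{n^{2a-2},n^b\})\log^2n\big)$ queries.*

**Algorithm 3.6.** Let $x(w)$ and $\tau(w)$, for $w\in W=[-3,3]^a$, be the maps of Lemma 3.3 for player 2, evaluated only where needed. Put $y(w)=g_2(\tau(w))$. Maintain a box, initially $W$. Let $H_0=\partial W$, and in round $j\ge1$ let $H_j$ be the wall that bisects the longest side of the box.

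In round $j\ge0$, apply Lemma 3.4 for player 1 to $K_j=y(H_j)$. Choose a continuous $\lambda_j:\mathbb R^b\to[0,1]$ that equals $1$ within distance $\epsilon$ of $K_j$ and $0$ beyond $2\epsilon$. Define

$$\sigma(y)=\sum_j\lambda_j(y)\prod_{l<j}\big(1-\lambda_l(y)\big)\,\sigma_{K_j}(y),\qquad \Psi(w)=x(w)-g_1\big(\sigma(y(w))\big).$$

If $\Psi$ has a zero on $H_j$, stop. Otherwise, for $j\ge1$, keep a half of the box on whose boundary $\Psi$ has nonzero degree. Once the image of the box under $y$ has diameter at most $\epsilon$, find a zero inside the box. For the zero $w$ found, output $(\sigma(y(w)),\tau(w))$.

*Proof.* Within distance $\epsilon$ of $K_0\cup\dots\cup K_j$, the formula for $\sigma(y)$ defines a continuous mixed strategy that later rounds do not change. Every strategy in its support has regret $O(\epsilon)$ at $y$.

On $\partial W$ we have $|\Psi(w)-w|_\infty\le2$, so the initial degree is one. By additivity, one half always has nonzero degree. Since $y$ is $O(n)$-Lipschitz, there are $O(\log n)$ rounds. At the end $\Psi$ is defined and continuous on the whole box, so it has a zero. At a zero, the two output strategies have moments $x(w)$ and $y(w)$, which gives the regret bound.

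Each $H_j$ meets $O(n^{a-1})$ simplices, and the final box meets $O(1)$. Hence $K_j$ lies in $O(n^{a-1})$ affine subspaces of dimension at most $a-1$. It also lies in the single space $\mathbb R^b$. Use the cheaper of these two descriptions in Lemma 3.4. ∎

Applying the theorem with the players in both orders gives the exponents $a-1$ and $\max\{a,b-1\}/2$. This proves Theorem 2.4(a).

## 4 Lower Bounds

We first prove a lower bound for a search problem in networks, and then embed networks in games. Throughout this section $a\ge2$, and "Lipschitz" means Lipschitz with a constant independent of $n$.

### 4.1 Finding the sink of a network

**Definition 4.1.** Fix a constant $C$. A **network of size $M$** has at most $M^C$ **sites**, among them $M$ **terminals** and a **source**. It specifies a **route**, which is a sequence of sites, from each terminal to each terminal and from the source to each terminal. Each site lies on at most $CM$ of the $M^2$ routes between terminals.

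A **pattern** consists of one route from the source and some routes between terminals, all with distinct labels. We require that the number of routes ending at a terminal equal the number of terminal-to-terminal routes starting there, except at one terminal, the **sink**, where it is larger by one. The **load** is the largest number of these routes through one site. A **site query** returns the labeled routes of the pattern through a given site.

**Lemma 4.2.** *Let $\pi$ be a uniformly random permutation of $[N]$. An algorithm that asks $q$ questions "is $\pi(i)=j$?", all with $j\ne1$, finds $\pi^{-1}(1)$ with probability $O(q/N^2+1/N)$.*

*Proof.* We may assume the algorithm is deterministic and $N$ is large. Whenever a row $i$ or a column $j$ has appeared in $\lceil N/10\rceil$ questions, reveal its partner. At the end, reveal the partner of the output row. There are at most $20q/N+1$ revelations, and none is triggered by column 1.

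Call a pair known if it was revealed or confirmed, and call a row or column free if it is in no known pair. Abort once $N/10$ pairs are known. Until then, $\pi$ is uniform among the permutations consistent with the history, and each free row or column contains at most $\lceil N/10\rceil$ refuted pairs.

Let row $i$ and column $j$ be free, and let $\pi$ be consistent with $\pi(i)=j$. For at least $7N/10-3\ge N/2$ rows $i'$, exchanging $\pi(i)$ and $\pi(i')$ gives another consistent permutation. That permutation determines $i'$ and $\pi$. So the conditional probability that $\pi(i)=j$ is at most $2/N$.

The expected number of known pairs is thus at most $22q/N+1$, and we abort with probability $O(q/N^2+1/N)$. If the algorithm succeeds without an abort, some revelation is the first to exhibit column 1. Each does so with probability at most $2/N$. ∎

**Lemma 4.3.** *For every $0<\delta<1$ there is a constant $K$ such that, in any network of size $M$, a randomized algorithm needs $\Omega(M^{1-\delta})$ site queries to find the sink of a pattern of load at most $K$.*

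*Proof.* Let $N=\lfloor M^{1-\delta}\rfloor$ and draw independent uniform terminals $t_1,\dots,t_N$. To a permutation $\pi$ of $[N]$ associate the route from the source to $t_1$, together with the routes $t_i\to t_{\pi(i)}$, labeled $i$, for which $\pi(i)\notin\{1,i\}$. This is a pattern with sink $t_{\pi^{-1}(1)}$.

Fix an integer $k>(C+2)/\delta$ and put $K=3k$. Call $\pi$ overloaded if some site lies on $K$ of the routes $t_i\to t_{\pi(i)}$ with $\pi(i)\ne i$. Among any $K$ such routes, $k$ have pairwise disjoint index pairs, and these routes are independent. So for large $M$ a fixed $\pi$ is overloaded with probability at most
$$M^C(CN/M)^k\le M^{-2}.$$
We can therefore fix the $t_i$ so that no cyclic shift of $[N]$ is overloaded and at most a tenth of all permutations are. A permutation that is not overloaded gives a pattern of load at most $K$.

The shifts cover all pairs of indices, so each site lies on at most $KN$ routes $t_i\to t_j$ with $i\ne j$. A site query can thus be answered by $KN$ questions of the kind in Lemma 4.2. The shift by one shows that each terminal occurs at most $K$ times among the $t_i$. So $KN$ more questions recover $\pi^{-1}(1)$ from the sink.

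An algorithm with $q$ site queries therefore finds $\pi^{-1}(1)$ with probability at least $3/5$, using $KN(q+1)$ questions. Lemma 4.2 gives $q=\Omega(N)$. ∎

Our embeddings use imitation games. Let $X=[-R,R]^a$ and $Y=[-R,R]^b$, and let $F:X\to Y$ and $G:Y\to X$ be continuous. Player 1 picks $y\in Y$, player 2 picks $x\in X$, and

$$u_1=\frac{y\cdot F(x)-|y|^2/2}{bR^2},\qquad u_2=\frac{x\cdot G(y)-|x|^2/2}{bR^2}.$$

This game has type $(a,b)$, with $g_1=G/R$ and $g_2=F/R$. A best response query returns a projection onto a box and says nothing about $F$ or $G$. An evaluation query reveals one value of $F$ or $G$.

Given a profile, put $\bar x=\int G\,d\sigma_1$ and $\bar y=\int F\,d\sigma_2$. The regret of $y$ is $|y-\bar y|^2/(2bR^2)$, and similarly for $x$. So if $\epsilon\le\eta^2/(2bR^2)$, every $\epsilon$-equilibrium satisfies

$$\int|y-\bar y|^2\,d\sigma_1\le\eta^2,\qquad\int|x-\bar x|^2\,d\sigma_2\le\eta^2.\tag{2}$$

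If it is $\epsilon$-well-supported, its supports lie within $\eta$ of $\bar y$ and $\bar x$. We will have $R=O(n)$ and $\eta$ constant, so we may take $n=\Theta(\epsilon^{-1/2})$.

Routes will be encoded in vector fields. The background field is $V^0(x)=-\operatorname{clip}(x)$, where clip truncates each coordinate to $[-1,1]$. It equals $-\mathbf 1$ on the orthant $x\ge\mathbf 1$, and its only zero, the origin, has index $(-1)^a$.

A **patch** is a nowhere zero Lipschitz map from an $(a-1)$-cube to $\mathbb R^a$ that equals $-\mathbf 1$ on the boundary of the cube. Inserting a patch in a part of $\partial\Omega$ where a field equals $-\mathbf 1$ changes the degree by an integer $(-1)^{a-1}k$. We call $k$ the **flux** out of $\Omega$. Every integer is the flux of some patch, and the flux out of the region on the other side is $-k$. If the field on $\partial\Omega$ is $V^0$ modified by patches, its degree is

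$$(-1)^{a-1}\big(\text{total flux out of }\Omega-\mathbb 1[0\in\Omega]\big).\tag{3}$$

### 4.2 Unequal ranks

An imitation game resolves positions in $X$ only to constant accuracy. With $m$ additional moments, player 2 can also report $n\phi(x)$ for a map $\phi$ into $[0,1]^m$. This magnifies $m$ local directions by the factor $n$. The magnified directions may vary from place to place, as the next definition allows.

**Definition 4.4.** A **layout** consists of a Lipschitz map $\phi:\mathbb R^a\to[0,1]^m$ and finitely many **pieces** in $[1,O(n)]^a$. Each piece has a bi-Lipschitz chart $\xi$ onto $[0,1]^a$. We require the following.

- Two pieces that meet do so in a common proper face. On a common facet their charts agree up to a symmetry of the cube.
- In each piece some chart coordinates are designated **fine**. Each fine coordinate is assigned a component of $\phi$, which it equals on that piece. On a common facet, both pieces have the same tangential fine coordinates, with the same assignments.
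- One piece is a fixed axis-parallel unit cube with no fine coordinates. It has a facet, the **inlet**, in the hyperplane $x_1=1$.

Cut each piece into $n$ equal parts along each fine coordinate. The resulting **cells** form a graph, in which two cells are adjacent if they share a facet.

**Lemma 4.5.** *Suppose the cells of a layout are the sites of a network of size $M$, whose source is the piece with the inlet and whose routes are simple paths. Then for every $0<\delta<1$ there is $c>0$ such that, for $\epsilon\le c/n^2$, finding an $\epsilon$-equilibrium in games of type $(a,a+m)$ needs $\Omega(M^{1-\delta})$ queries.*

*Proof.* Take $K$ from Lemma 4.3 and a pattern of load at most $K$.

*The field.* On each facet between two cells, put a patch whose flux is the net number of routes crossing it. On the inlet, put a patch with flux one into the source. On all other facets of cells, put $V=-\mathbf 1$. By (3), the degree is zero on the boundary of each cell other than the sink. Extend $V$ to those cells without zeros, and to the sink by any Lipschitz map.

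Next take a fixed box $\Omega=[-1,1]\times[-1,C']^{a-1}$ whose boundary contains the inlet, and put $V=V^0$ on the rest of its boundary. The degree is again zero, so $V$ extends to $\Omega$ without zeros. Everywhere else put $V=V^0$.

Rescale each cell to a unit cube through its chart. Using one fixed patch for each flux, only finitely many boundary conditions occur, and we fix one extension for each. Then $V$ is bounded, it is Lipschitz in the rescaled coordinates, and $|V|\ge c_0>0$ outside the interior of the sink. One site query determines $V$ on a cell.

*The game.* Suppose $x\in\mathbb R^a$ and $w\in\mathbb R^m$ satisfy $|w/n-\phi(x)|_\infty\le1/4$. If $x$ is in a piece, define a point $x^*$ of that piece as follows. Keep the chart coordinates of $x$ that are not fine. Replace a fine coordinate assigned to $\phi_l$ by $3w_l/n-1$, truncated to $[0,1]$. If $x$ is in no piece, put $x^*=x$.

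Every facet of the piece that contains $x$ also contains $x^*$. If $x$ is interior to a facet shared by two pieces, both give the same $x^*$. On the inlet $x^*=x$. At any other boundary point of a piece, $V(x^*)=-\mathbf 1=V(x)$. So $V(x^*)$ is a well-defined continuous function of $(x,w)$.

Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,1/8]$ and to $0$ from $1/4$ on. Define

$$D(x,w)=\chi\big(|w/n-\phi(x)|_\infty\big)\,V(x^*),$$
$$F(x)=\big(x,n\phi(x)\big),\qquad G(x,w)=x+D(x,w).$$

A unit change in $w_l$ moves $x^*$ by at most three cell widths. Hence $D$ is Lipschitz over each piece and over the complement of the pieces. Being continuous, it is Lipschitz everywhere. Since $V^0$ points inward, $F$ and $G$ have the required ranges for a suitable $R=O(n)$. Each query to the game costs at most one site query.

*The equilibria.* Let $\hat x$ and $\hat y=(x',w)$ be the means of $\sigma_2$ and $\sigma_1$. By (2), they are within $\eta$ of $\bar x$ and $\bar y$, and each strategy has expected distance at most $\eta$ from its mean. From $\bar y=(\hat x,n\int\phi\,d\sigma_2)$ we get
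$$|x'-\hat x|\le\eta,\qquad |w/n-\phi(x')|=O(\eta).$$
From $\bar x=x'+\int D\,d\sigma_1$ we then get $|D(\hat y)|=O(\eta)$.

For a small constant $\eta$, the cutoff equals one at $\hat y$ and $|D(\hat y)|<c_0$. So the point $x^*$ computed from $\hat y$ is interior to the sink, and Lemma 4.3 applies. ∎

It remains to build layouts with many terminals. All our routes follow one rule: to change a coordinate, first move to a height equal to its old value. Repeated cells can be removed from a route afterwards.

**Example 4.6.** In a grid $[N]^a$, call the last coordinate the height, and let the $N^{a-1}$ cells of height one be terminals. To go from $v$ to $v'$, for $k=1,\dots,a-1$ move vertically to height $v_k$ and then change coordinate $k$ to $v'_k$. Finally descend. A cell on a given leg determines $a-1$ of the $2(a-1)$ coordinates of $(v,v')$. So this is a network of size $N^{a-1}$.

A grid of $n^a$ unit cubes is a layout with $m=0$, and this proves Theorem 2.4(c).

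For $a=m=2$, tile $[-1,n]^2$ by unit squares and put $\phi_k(x)=\operatorname{dist}(\max\{x_k,0\},2\mathbb Z)$. Use $\phi_k$ as a fine coordinate on the squares with $x_k\ge0$, and translate by $(2,2)$. The corner square has no fine coordinate and supplies the inlet. The cells form a grid with $N=n^2+1$, which proves Theorem 2.4(b) for type $(2,4)$. Here and below, larger values of $b$ follow by padding with zero factors.

**Lemma 4.7.** *If $a\ge3$ and $1\le m\le a-1$, there is a layout as in Lemma 4.5 with $M=n^{a+m-1}$.*

*Proof.* For $k\in[a]$ let
$$\Lambda_k=\{x:x_j=k/(a+1)\text{ for all }j\ne k\}.$$
The distinct integer translates of these lines are disjoint, because for $k\ne k'$ there is a coordinate other than $k$ and $k'$. For each $k$, choose a coordinate direction orthogonal to $\Lambda_k$ and call it down.

In the open unit cube choose disjoint smooth arcs, the $k$th joining a rational point of $\Lambda_k$ to one of $\Lambda_{k+1}$, with indices modulo $a$. Near each end an arc is straight and leaves its line downward, and it meets the lines nowhere else. Repeat this picture in each of the $n^a$ unit cubes of $[0,n]^a$, which we call nodes. Dilate by a large constant that makes the endpoints of the arcs integral.

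Thicken each line to a row of unit cubes centered at its integer points, called a **cable**. These cubes are pieces. Their charts are translates of one another, with $\xi_1$ running along the cable and $\xi_2=0$ on the down facet. The fine coordinates are $\xi_2,\dots,\xi_{m+1}$, and $\phi=(\xi_2,\dots,\xi_{m+1})$.

Thicken the part of each arc outside the cables to a single piece, a **connector**, by sweeping a unit $(a-1)$-cube along it with an orthonormal normal frame. Let $\xi_2$ run along the arc. As the rotation group is connected, the frame can be chosen to match the coordinates $\xi_3,\dots,\xi_a$ of the cables at both ends, and to match $\xi_1$ up to reflection. For a large dilation, the connectors are embedded and disjoint. Their fine coordinates are $\xi_3,\dots,\xi_{m+1}$, and $\phi=(0,\xi_3,\dots,\xi_{m+1})$.

To create an inlet, prolong the first cable in direction 1 backward, well past all other pieces. In the extended chart of its end cube, add the cubes obtained by replacing $[0,1]$ with $[-1,0]$ in some of $\xi_2,\dots,\xi_{m+1}$. On these cubes put $\phi_l=\max\{\xi_{l+1},0\}$, and let the replaced coordinates cease to be fine. The cube with all $m$ replaced supplies the inlet, after a fixed translation of the whole picture. The formulas for $\phi$ agree where pieces meet. By periodicity $\phi$ is Lipschitz on their union, and we extend it to $\mathbb R^a$.

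A cable cell has a height in $[n]$, given by $\xi_2$, and a track in $[n]^{m-1}$, given by the other fine coordinates. A connector has one cell for each track. The terminals are the cells $(v,t)\in[n]^a\times[n]^{m-1}$ of the connectors from direction $a$ to direction $1$.

The route from $(v,t)$ to $(v',t')$ first enters the adjacent piece of the cable in direction 1. There it changes the track: for each $l$ it moves to height $t_l$ and then changes $t_l$ to $t'_l$. Then, for $k=1,\dots,a$, it moves to height $v_k$ in the cable in direction $k$, runs to the outgoing connector at the node with $k$th coordinate $v'_k$, descends, and crosses that connector.

There are $O(1)$ legs. A cell on a vertical leg or in a connector determines the current node and track. A cell on any other leg determines all their coordinates except the one being changed, and its height gives the old value of that one. In either case it fixes $a+m-1$ of the $2(a+m-1)$ coordinates of the pair of terminals. So each cell lies on $O(M)$ routes. ∎

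For $3\le a<b$ take $m=\min\{b-a,a-1\}$. Then $M=n^{\min\{b-1,2a-2\}}=n^{2\gamma}$, and Lemma 4.5 completes the proof of Theorem 2.4(b) for unequal ranks.

### 4.3 Equal ranks

When $a=b$ there is no spare moment for magnification. We instead let a route enter a cable at one position and leave at a distant one, without altering $F$ or $G$ in between. The route is stored first in $G$ near its entry and then in $F$ near its exit. It passes from one map to the other at a stage where they send these two positions to each other.

**Theorem 4.8.** *For $a\ge3$ and $\delta>0$, a randomized algorithm needs $\Omega(\epsilon^{-a/2+\delta})$ queries to find an $\epsilon$-well-supported equilibrium in games of type $(a,a)$.*

*Proof.* Let every node of $[n]^a$ be a terminal, with source $\mathbf 1$. A route changes the coordinates in order, making one **hop**, possibly trivial, in each direction. A node lies on at most $(a+1)n^a$ routes, so this is a network of size $n^a$. Take $K$ from Lemma 4.3 and a pattern of load at most $K$.

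*Cables and slots.* For a large constant $P$, represent node $v$ by the cube $\mathbf 1+P(v-\mathbf 1)+[0,P]^a$. Through each row of nodes in direction $k$ runs a scaled translate of $\Lambda_k$. Thicken it to a box with cross-section of side $10$, stopping one unit short of each end of the row. These cables are disjoint.

After permuting and translating coordinates, a cable is the set of points
$$(s,p,z)\in[0,L]\times[-5,5]^{a-2}\times[0,10].$$
We write vectors in the same order. The **core** of the cable is given by $1\le s\le L-1$, $|p|_\infty\le4$ and $1\le z\le9$.

In each node, mark $K$ values of $s$ on each cable as **slots**. They are at distance at least $10$ from each other, from the walls of the node, and from the ends of the cable. In order of their labels, give the hops that leave the node along this cable distinct entry slots, and give the hops that arrive distinct exit slots. We name a hop by its entry and exit slots $(i,j)$.

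*The field.* For $q\in\mathbb R$ and $p\in\mathbb R^{a-2}$, let $r=\max\{|q|,|p|_\infty\}$ and
$$\psi^0(q,p)=\big(p_1,\,-q,\,-p_2,\dots,-p_{a-2},\ \max\{1-r,-1\}\big).$$
Let $\psi$ equal $\psi^0$ for $r\le2$, equal $(3-r)\psi^0-(r-2)\mathbf 1$ for $2\le r\le3$, and equal $-\mathbf 1$ for $r\ge3$.

The last coordinate of $\psi$ vanishes only at $r=1$, where the others do not all vanish. So $\psi$ is a patch. It points in the positive $z$ direction only at the origin, where its first $a-1$ coordinates have Jacobian $(-1)^{a-1}$. Its flux in the direction of increasing $z$ is therefore one.

On each cable define the following sums over its hops:
$$A(s,p)=\sum_{(i,j)}\big(\psi(s-i,p)+\mathbf 1\big),\qquad B(s,p)=\sum_{(i,j)}\big(\psi(s-j,p)+\mathbf 1\big).$$

We also need six functions of $z$. They take the tabulated values within $1/4$ of each integer and are linear in between.

| $z$ | 0, 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9, 10 |
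|---|---|---|---|---|---|---|---|---|---|
| $\lambda_F$ | 0 | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\lambda_G$ | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 0 | 0 |
| $\mu$ | 0 | 0 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| $\omega_1$ | 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |
| $\omega_2$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 0 |
| $\omega_3$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

On the cable put $V=-\mathbf 1+\omega_1A+\omega_3B$.

Enlarge the cube of the source to $[-1,P+1]^a$. The **junction** of a node is its cube with the cables removed, and it is connected because $a\ge3$. Put $V=V^0$ on the walls of the cubes and outside them. The flux out of a junction is the number of hops leaving the node minus the number arriving. By (3), the degree is zero except at the sink.

Extend $V$ to the junctions as in Lemma 4.5, with one extension for each of the finitely many boundary conditions. Then $V$ is bounded and Lipschitz. It satisfies $|V|\ge c_0>0$ except in the cores and in the interior of the sink's junction.

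*The game.* Choose Lipschitz cutoffs $\theta$ and $\chi$ with values in $[0,1]$. The function $\theta$ equals $1$ on $[-4,4]$ and $0$ outside $[-5,5]$. The function $\chi(s,p)$ equals $1$ when $2\le s\le L-2$ and $|p|_\infty\le7/2$, and equals $0$ unless $1\le s\le L-1$ and $|p|_\infty\le4$. Let $T(p)$ equal $2$ for $p_1\le-1/2$, equal $L-2$ for $p_1\ge1/2$, and be linear in between. Put
$$J_G(s)=\sum_{(i,j)}(j-i)\,\theta(s-i),\qquad J_F(s)=\sum_{(i,j)}(i-j)\,\theta(s-j),$$
and for $E\in\{F,G\}$ put
$$f_E=(1-\chi\lambda_E)\big(s+\chi\mu J_E(s)\big)+\chi\lambda_E\,T(p).$$

Let $\kappa>0$ be a small constant; the implied constants below do not depend on it. On a cable define
$$F=(f_F,p,z)+\kappa\,\omega_2B,\qquad G=(f_G,p,z)+\kappa V.$$
Outside the cables put $F(x)=x$ and $G(y)=y+\kappa V(y)$. These last two formulas also hold on each cable outside its core. So $F$ and $G$ are continuous, and they map $[-R,R]^a$ into itself for some $R=O(n)$.

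A value of either map depends on the hops at one node and on the slots at their other ends. It therefore costs $O(1)$ site queries.

*Equilibria away from the cores.* Take $\eta=\kappa^2$ and an $\epsilon$-well-supported equilibrium. Suppose that neither support meets a core. Adding the equations $\bar y=\int F\,d\sigma_2$ and $\bar x=\int G\,d\sigma_1$ gives $|\int V\,d\sigma_1|\le2\kappa$. So $|V|=O(\kappa)$ on the support of $\sigma_1$, which must then lie in the sink's junction. Lemma 4.3 gives the theorem, once we show that no support can meet a core.

*There are no equilibria in the cores.* Suppose one support meets a core. Both maps send points within $2\eta$ of this core to points within $O(\kappa)$ of it. As the core is convex, both supports lie within $O(\kappa)$ of it, and hence in its cable.

Write $\bar x=(s,p,z)$, and let $t$ be the first coordinate of $\bar y$. The other coordinates of $\bar y$ are $(p,z)+O(\kappa)$. Put
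$$e=-\mathbf 1+\omega_1(z)A(t,p)+\omega_2(z)B(s,p)+\omega_3(z)B(t,p),$$
$$\Delta=\Big(\int f_F\,d\sigma_2-s\Big)+\Big(\int f_G\,d\sigma_1-t\Big).$$
Add the same two equations as before. Since $A$, $B$ and the $\omega_l$ are Lipschitz, we obtain
$$e_2,\dots,e_a=O(\kappa),\qquad\Delta=-\kappa e_1+O(\kappa^2).\tag{4}$$
In particular $e\ne-\mathbf 1$, so one of the last three terms of $e$ is nonzero and $|p|_\infty\le3$.

For some $k\in\{1,\dots,8\}$, both supports lie in the slab $k-\frac14\le z\le k+\frac54$. We call this stage $k$ and exclude each stage.

*Stages 1, 2, 3.* Here $\omega_1=1$ and $\lambda_G=0$, so $|t-i|\le3$ for some hop $(i,j)$ and $e=\psi(t-i,p)$. By (4) and the formula for $\psi^0$,
$$t=i+O(\kappa),\qquad e_1=p_1=\pm1+O(\kappa).$$
Take the plus sign, so that (4) gives $\Delta\le-\kappa/2$.

On the support of $\sigma_1$, the map $f_G$ adds $\mu(j-i)$ to the first coordinate. So $s$ is within $O(\kappa)$ of the interval between $i$ and $j$. Hence $\chi=1$ and $T=L-2$ on the support of $\sigma_2$.

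In stage 2 we have $\lambda_F=1$, and so $\Delta=L-2-t+O(\kappa)>0$.

In stages 1 and 3, $\mu$ is the constant $0$ or $1$, and $s=i+\mu(j-i)+O(\kappa)$. At a point of the support of $\sigma_2$ with first coordinate $s'$, the value of $f_F$ is a convex combination of $s'+\mu(i-j)$ and the larger number $L-2$. The two jumps cancel in $\Delta$, leaving $\Delta\ge-2\eta$.

Both conclusions contradict $\Delta\le-\kappa/2$. With the minus sign we have $T=2$, and all these inequalities reverse.

*Stages 5, 6, 7.* Here $\omega_2=1$ and $\lambda_F=0$, so $e=\psi(s-j,p)$ for some hop $(i,j)$. The preceding argument applies with $(F,s,j)$ and $(G,t,i)$ interchanged.

*Stage 4.* Here $\lambda_F=\lambda_G=0$, $\mu=1$ and $\omega_1+\omega_2=1$. Some hop has $|t-i|\le3$ or $|s-j|\le3$. The equation for $\bar x$ in the first case, or for $\bar y$ in the second, gives $s-j=t-i+O(\kappa)$. Therefore $e=\psi(t-i,p)+O(\kappa)$. Moreover $f_G$ and $f_F$ are opposite translations on the two supports, so $\Delta=O(\eta)$. Now (4) gives $e=O(\kappa)$, although $\psi$ is bounded away from zero.

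*Stage 8.* Here $\lambda_F=\lambda_G=\mu=0$ and $\omega_2+\omega_3=1$. So $s=t+O(\kappa)$, $\Delta=O(\eta)$, and $e=\psi(t-j,p)+O(\kappa)$ for some exit slot $j$. This gives the same contradiction. ∎

This completes the proof of Theorem 2.4. Together, Theorems 3.1 and 4.8 show that on games of type $(a,a)$ with $a\ge3$ the double oracle algorithm takes $\epsilon^{-a/2+o(1)}$ rounds in the worst case, however it selects equilibria. No algorithm for well-supported equilibria has a better exponent.

## 5 Conclusions

Fixed rank is enough to find approximate equilibria of two-player games with polynomially many queries in $1/\epsilon$, whatever the strategy spaces. For well-supported equilibria we have found the best exponent for all but two pairs of ranks. It depends on both components of the rank defined in [20].

Two gaps remain. For the types $(2,2)$ and $(2,3)$ we only place the exponent between $1/2$ and $1$; our cables cannot pass one another in the plane. For equal ranks and $\epsilon$-equilibria that need not be well-supported, we only place it between $(a-1)/2$ and $a/2$. In that setting a small probability on a neighboring slot can destroy the cancellation used in stage 4.

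It is also open whether the bounds of Algorithm 3.6 can be attained using best responses to probability measures only, and how the exponent depends on the ranks when there are more than two players.
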